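# A Sharp Stability Threshold for Anderson Mixing in the Bures–Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson mixing for Gaussian measures is known to converge from small Wasserstein balls. In dimension $d$, such a ball admits a uniform relative covariance error of order $d^{-1/2}$ only. We determine when it can be replaced by a spectral neighborhood whose size does not depend on $d$. We treat the undamped method with memory $m$ and coefficients bounded by $\ell$, applied to the Ornstein–Uhlenbeck operator or the Kullback–Leibler gradient step, with identity, one-step or parallel transport. At every fixed conditioning a dimension-free neighborhood exists if $m\ell\le1$. If $m\ell>1$, none exists once the conditioning exceeds a constant. For conditioning $d^\eta$, with any $\eta>0$, the method can then break down from relative errors $d^{-1/2+\eta}$, and the exponent $1/2$ is optimal. Breakdown means that a step leaves the domain of the exponential map. It occurs for every choice of least-squares minimizers.

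## 1 Introduction

Many computations with Gaussian distributions are fixed-point problems for a covariance matrix. Aksenov, Eigel and Oster [1] accelerate them with the Riemannian Anderson mixing of Li and Bao [2]. Their method, BWRAM, stores $m$ history vectors and restricts the mixing coefficients to $[-\ell,\ell]$. They prove convergence in a Wasserstein ball around the solution $\Sigma_*$, of radius below $\frac12\lambda_{\min}(\Sigma_*)^{1/2}$.

This is a strong requirement in high dimension, since $W_2(I,(1+\delta)I)\approx\delta\sqrt d/2$. The dimension-free analysis of Bures–Wasserstein gradient descent uses only eigenvalue bounds [3]. One would therefore like to start BWRAM anywhere in
$$\mathcal U_\delta(\Sigma_*)=\{\Sigma\succ0:(1-\delta)\Sigma_*\preceq\Sigma\preceq(1+\delta)\Sigma_*\},$$
with $\delta$ independent of $d$.

The Euclidean theory does not decide this. The convergence results for bounded or constrained coefficients in [4, 5, 6] measure errors in the norm of the least-squares problem. Known failures use specially constructed maps [7, 8] or particular selections among nonunique minimizers [6]. Nonnegative mixing weights restore global convergence [9], but they exclude extrapolation.

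**Contributions:** We answer the question for the two model operators of [1], for its three vector transports, and for all $m$ and $\ell$. Normalize the step size so that $I\preceq\Sigma_*\preceq KI$. Let $\operatorname{rad}(d,K)$ be the supremum of those $\delta<1$ for which, for all such $\Sigma_*$, every undamped run from $\mathcal U_\delta(\Sigma_*)$ is well defined and converges.

**Theorem 1 (Threshold, summary).** *There are an absolute constant $C$ and $c=c(m,\ell)>0$ with the following properties.*

- *If $m\ell\le1$, then $\operatorname{rad}(d,K)\ge cK^{-C}$ for all $d$.*
- *If $m\ell>1$, then $\operatorname{rad}(d,K)\ge cK^{-C}d^{-1/2}$, while $\operatorname{rad}(d,d^\eta)\le d^{-1/2+\eta}$ for every $\eta>0$ and all large $d$. Moreover, $\operatorname{rad}(d,K_0)\to0$ as $d\to\infty$ for some fixed $K_0=K_0(m,\ell)$.*

Above the threshold, the dimension dependence implicit in [1] is thus optimal, up to powers of the conditioning. The experiments in [1] for these operators use $\ell\ge1$, so all their parameter choices except $m=\ell=1$ lie above the threshold.

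**Limitations:** The lower bounds are worst-case statements, and the required dimensions are large. At fixed $K_0$ we obtain no rate of decay. We make no claim about implementations that continue after a step has left the manifold.

**Outline:** Sections 2 and 3 define the geometry and the method. Section 4 states the results and explains the construction. The proofs are in the appendix.

## 2 The Bures–Wasserstein space of Gaussians

### 2.1 Geometric notions

We identify a centered Gaussian with its covariance $\Sigma\succ0$; see [10] for background. Tangent vectors are symmetric matrices $V$, and
$$\|V\|_\Sigma^2=\operatorname{Tr}V\Sigma V,\qquad \operatorname{Exp}_\Sigma V=(I+V)\Sigma(I+V).$$
The geodesic $\Sigma_t=\operatorname{Exp}_\Sigma(tV)$, $0\le t\le1$, stays in the manifold exactly when $I+V\succ0$. We call such steps *admissible*.

### 2.2 Vector transport maps

Let $\Sigma'=\operatorname{Exp}_\Sigma V$ with $V$ admissible. The three transports of [1] act on a tangent vector $U$ as follows.

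- The *identity transport* returns $U$.
- The *one-step transport* returns the solution $X$ of $\Sigma'X+X\Sigma'=\Sigma'W+W^\top\Sigma'$, where $W=U(I+V)^{-1}$.
- *Parallel transport* returns $U_1$, where $U_0=U$, $W_t=V(I+tV)^{-1}$ and
$$\dot U_t\Sigma_t+\Sigma_t\dot U_t=-(U_tW_t\Sigma_t+\Sigma_tW_tU_t).$$

For diagonal matrices, the last two both give $U(I+V)^{-1}$.

## 3 Anderson mixing with bounded coefficients

### 3.1 The method

Let $r$ be the residual field and $r_k=r(\Sigma_k)$. Write $\mathcal T_j^k$ for the composition of the transports along $\Sigma_j,\dots,\Sigma_k$, and put $\Delta r_j^{(k)}=\mathcal T_{j+1}^kr_{j+1}-\mathcal T_j^kr_j$. Step $k$ chooses $\theta_{k,i}\in[-\ell,\ell]$, $1\le i\le\min\{m,k\}$, to minimize $\|\bar r_k\|_{\Sigma_k}$, and updates by
$$\bar r_k=r_k+\sum_i\theta_{k,i}\Delta r_{k-i}^{(k)},\qquad V_k=\bar r_k+\sum_i\theta_{k,i}\mathcal T_{k-i}^kV_{k-i},\qquad \Sigma_{k+1}=\operatorname{Exp}_{\Sigma_k}V_k.\tag{1}$$
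This is Algorithm 2 of [1] with its constrained subproblem, $\beta_k=1$, $\theta=-\Gamma$ and $\ell=l_{\infty,max}$.

A *run* is the sequence produced by any choice of minimizers. It *breaks down* if some $V_k$ is not admissible.

### 3.2 Examples of operators

The Ornstein–Uhlenbeck operator with time step $\tau=1$ has
$$G(\Sigma)=\Sigma_*+e^{-\Sigma_*^{-1}}(\Sigma-\Sigma_*)e^{-\Sigma_*^{-1}},\qquad r(\Sigma)=\operatorname{Exp}_\Sigma^{-1}G(\Sigma).$$
The Kullback–Leibler descent step of size $h=1/4$ has
$$r(\Sigma)=\tfrac14(\Sigma^{-1}-\Sigma_*^{-1}).$$
We assume $I\preceq\Sigma_*\preceq KI$. By rescaling, this covers all $\tau\le\lambda_{\min}(\Sigma_*)$ and $h\le\lambda_{\min}(\Sigma_*)/4$.

## 4 The region of convergence

All statements hold for both operators and all three transports.

### 4.1 Convergence

**Theorem 2.** *There are an absolute constant $C$ and $c=c(m,\ell)>0$ such that every run avoids breakdown and converges R-linearly to $\Sigma_*$ in each of the following cases:*

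*(a) $\|\Sigma_0-\Sigma_*\|_F\le cK^{-C}$;*

*(b) $m\ell\le1$ and $\|\Sigma_0-\Sigma_*\|_{op}\le cK^{-C}$.*

The matrices need not commute. On $\mathcal U_\delta$ the two norms are at most $\sqrt dK\delta$ and $K\delta$, which gives the lower estimates in Theorem 1. Picard iteration is the case $\ell=0$.

Part (a) follows the argument of Toth and Kelley [4]. We include it to track $K$, and because the radius in [1, Theorem 3] is positive only under an additional relation between the coercivity, Lipschitz and contraction constants. Part (b) combines an energy of the kind used for inertial methods [11] with the standard Fourier bound for Schur multipliers; see [12].

### 4.2 Breakdown

**Theorem 3.** *Let $m\ell>1$. In each of the following cases, for all sufficiently large $d$, there are diagonal matrices $I\preceq\Sigma_*\preceq KI$ and $\Sigma_0\in\mathcal U_\delta(\Sigma_*)$ from which every run breaks down:*

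*(a) $K=d^\eta$ and $\delta=d^{-1/2+\eta}$, for any fixed $\eta>0$;*

*(b) $K=K_0(m,\ell)$, and $\delta>0$ is any fixed number.*

The construction uses $N+1$ large eigenvalues of high multiplicity, which determine the mixing coefficients. One further, *passive* eigenvalue is almost invisible to the least-squares problem.

Suppose a block with Picard factor $1-a$ dominates the residual, where $a$ is small. The minimizer then sets all coefficients to $\ell$. Since $m\ell>1$, the steps grow geometrically and remove the error of this block in $O(\log(1/a))$ iterations. The whole cycle acts like one long relaxation step: an error with Picard factor $1-b$, for small $b$, is multiplied by about $1-b/a$. This is large for the passive eigenvalue. The next block then takes over, and the amplifications multiply.

The main difficulty is to control the history that one cycle leaves to the next, for arbitrary $m$ and arbitrary minimizers. We show that it is asymptotically determined by the optimal values of $m+1$ linear programs.

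### 4.3 The cost of stability

For a sequence $x_k$, put $x_k=x_0$ for $k<0$ and
$$\bar x_k=x_k+\sum_{i=1}^m\theta_{k,i}(x_{k-i+1}-x_{k-i}).$$
Coefficients with $i>k$ multiply zero, and we set them to $\ell$. In the linearized method, an error with Picard factor $1-b$ is multiplied by the polynomial $p_k(b)$ defined by
$$p_{k+1}=(1-b)\bar p_k,\qquad p_0=1;\tag{2}$$
compare [13]. With $v_k=(p_k-p_{k+1})/b$, this reads
$$p_{k+1}=p_k-bv_k,\qquad v_k=\bar p_k+\sum_i\theta_{k,i}v_{k-i}=p_k+(1-b)\sum_i\theta_{k,i}v_{k-i}.\tag{3}$$

**Remark 4.1.** For $m\ell\le1$ and $0<b<1$, the energy in Section A.2 gives $|p_k|\le1$. Hence $|v_k|\le\min\{k+1,(1-m\ell)^{-1}\}$. If $m\ell<1$, halving a linearized error therefore takes at least $(1-m\ell)/(2b)$ steps, within a constant factor of Picard iteration. At $m\ell=1$ it takes at least $b^{-1/2}-1$ steps.

## 5 Conclusion and outlook

For the two model operators, the Wasserstein ball of [1] can be replaced by a dimension-free spectral neighborhood, at every conditioning, exactly when $m\ell\le1$. The obstruction already occurs on the flat submanifold of diagonal matrices and under exact parallel transport. Better curvature bounds or more accurate transports cannot remove it. The rate at which $\operatorname{rad}(d,K)$ decays for fixed large $K$ remains open.

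## Appendix A: Omitted proofs

Constants may depend on $m$ and $\ell$, but never on $d$.

### A.1 Linearization

Write $O_K(t)$ for a quantity bounded by a constant times $K^Ct$, with $C$ absolute. In an eigenbasis of $\Sigma_*$, let $\mathcal B$ multiply the entry $(i,j)$ of a matrix by $\psi(\lambda_i^{-1}+\lambda_j^{-1})$. Here $\psi(t)=1-e^{-t}$ for the Ornstein–Uhlenbeck operator and $\psi(t)=t/4$ for the Kullback–Leibler step. These factors lie in $J=[1/(2K),9/10]$.

Let $\mathcal L_\Sigma$ be the inverse of $V\mapsto V\Sigma+\Sigma V$. Put $\mathcal L=\mathcal L_{\Sigma_*}$ and $E_k=\Sigma_k-\Sigma_*$.

**Lemma 1.** *Use either the operator norm or the Frobenius norm. Suppose the steps before $k$ are admissible and $w_k:=\max_{0\le i\le m}\|E_{k-i}\|\le cK^{-C}$. Then step $k$ is admissible, and*
$$r_k=-\mathcal L\mathcal BE_k+O_K(w_k^2),\qquad \bar r_k=-\mathcal L\mathcal B\bar E_k+O_K(w_k^2),\qquad E_{k+1}=(1-\mathcal B)\bar E_k+O_K(w_k^2).$$

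*Proof.* The formula $\mathcal L_\Sigma X=\int_0^\infty e^{-t\Sigma}Xe^{-t\Sigma}dt$ gives $\|\mathcal L_\Sigma\|\le1$ for $\Sigma\succeq I/2$, in both norms. The resolvent identity then gives $\|\mathcal L_\Sigma-\mathcal L\|\le2\|\Sigma-\Sigma_*\|$.

Let $\Sigma,\Sigma'$ lie within $w_k$ of $\Sigma_*$. The equation $\operatorname{Exp}_\Sigma V=\Sigma'$ reads $V=\mathcal L_\Sigma(\Sigma'-\Sigma-V\Sigma V)$. The right side is a contraction of the ball $\|V\|\le4w_k$. Its fixed point is the unique admissible solution, so $V=\mathcal L(\Sigma'-\Sigma)+O_K(w_k^2)$.

This expands the previous $m$ steps and the Ornstein–Uhlenbeck residuals. For the Kullback–Leibler residuals, expand the matrix inverse. The formulas of Section 2.2, with Gronwall's inequality for parallel transport, show that each transport in the window changes $U$ by $O_K(w_k\|U\|)$. Substitution in (1) gives the expansion of $\bar r_k$ and
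$$V_k=\mathcal L(\bar E_k-E_k-\mathcal B\bar E_k)+O_K(w_k^2).$$
Thus $\|V_k\|<1$, and expanding $\operatorname{Exp}_{\Sigma_k}V_k$ completes the proof. ∎

### A.2 Proof of Theorem 2

(a) The norm $|E|=\|\mathcal L\mathcal BE\|_{\Sigma_*}$ is an entrywise weighted Frobenius norm, with weights bounded above and below by powers of $K$. The map $1-\mathcal B$ contracts it by $1-1/(2K)$. Since $\theta_k=0$ is feasible, $\|\bar r_k\|_{\Sigma_k}\le\|r_k\|_{\Sigma_k}$. Also $\|\cdot\|_{\Sigma_k}=(1+O(w_k))\|\cdot\|_{\Sigma_*}$. Lemma 1 therefore gives
$$|E_{k+1}|\le\Big(1-\frac1{2K}\Big)|E_k|+O_K(w_k^2).$$
Under the smallness assumption, induction yields $|E_k|\le(1-1/(4K))^k|E_0|$.

(b) Consider the recursion in (2) with $0<b<1$ and arbitrary initial values. Put $\gamma=b/(1-b)$, $\Delta_k=p_{k+1}-p_k$ and $M_k=\sum_i\theta_{k,i}\Delta_{k-i}$. Squaring $\Delta_k+\gamma p_{k+1}=M_k$ and using $m\ell\le1$ gives
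$$(1+\gamma)(\Delta_k^2+\gamma p_{k+1}^2)=\gamma p_k^2+M_k^2\le\gamma p_k^2+\frac1m\sum_i\Delta_{k-i}^2.$$
Hence the energy $\mathcal H_k=\gamma p_k^2+\sum_i\frac{m+1-i}m\Delta_{k-i}^2$ satisfies
$$\mathcal H_{k+1}+\gamma(\Delta_k^2+\gamma p_{k+1}^2)\le\mathcal H_k.$$
Summing over $m$ steps gives $\mathcal H_{k+m}\le(1-b)\mathcal H_k$.

Let $P(b)$ be the solution $t$ steps after a window $(1,\dots,1)$ or $(1,0,\dots,0)$. It is a polynomial of degree at most $t$, and $|P|\le C\sqrt Ke^{-t/(4mK)}$ on $J$. Markov's inequality gives $\sup_J|P'|\le5t^2\sup_J|P|$.

Extend $P\circ\psi$ from $[2/K,2]$ to a $2\pi$-periodic function $f$ by linear interpolation. Then
$$P(\mathcal B)E=\sum_{j\in\mathbb Z}\hat f(j)\,e^{\mathrm ij\Sigma_*^{-1}}Ee^{\mathrm ij\Sigma_*^{-1}},\qquad \sum_j|\hat f(j)|\le C(\|f\|_\infty+\|f'\|_\infty),$$
where the inequality follows from Cauchy–Schwarz and Parseval. The exponentials are unitary. Thus
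$$\|P(\mathcal B)E\|_{op}\le Mq^t\|E\|_{op},\qquad M=CK^{5/2},\quad q=e^{-1/(8mK)}.$$
Variation of constants in Lemma 1 gives
$$\|E_k\|_{op}\le Mq^k\|E_0\|_{op}+\sum_{j<k}q^{k-1-j}O_K(w_j^2).$$
For $\|E_0\|_{op}\le cK^{-C}$, induction yields $\|E_k\|_{op}\le2Mq^k\|E_0\|_{op}$. ∎

### A.3 The scalar recursion above the threshold

From now on $m\ell>1$. Define $\rho>1$ by $\ell\sum_{i=1}^m\rho^{-i}=1$. For a large integer $n$, put
$$\epsilon=\rho^{-n},\qquad b_0=n^{-2},\qquad D=\{b\in\mathbb C:|b|\le b_0\}.$$
Unless stated otherwise, $o(1)$ refers to $n\to\infty$. The *state* of (3) at time $k$ is $(p_k;v_{k-1},\dots,v_{k-m})$. A step is *saturated* if all its coefficients equal $\ell$.

**Lemma 2.** *(a) There is $z=\rho+O(b_0)$ such that, for $0<b\le b_0$ and arbitrary coefficients in $[-\ell,\ell]$, every solution of the recursion in (2) satisfies $|p_k|\le Cz^{k-j}\max_{0\le i\le m}|p_{j-i}|$ for $k\ge j$.*

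*(b) Start from a state $(P;y)$ of norm $S$ and take saturated steps. For $b\in D$ and $0\le k\le2n$,*
$$v_k=Y_b\rho_b^k+O(S),\qquad p_k=P-\frac{bY_b\rho_b^k}{\rho_b-1}+O(S|b|n).$$
*Here $\rho_b=\rho(1-\alpha b+O(b^2))$ with $\alpha$ real, and $Y_b=Y_b(P;y)$ is a linear form. Both are holomorphic in a fixed neighborhood of $b=0$, and $Y_0$ has positive coefficients.*

*(c) If in (b) the data are real, $P=1$, and $y$ is within $o(1)$ of a bounded nonnegative vector, then $v_k\ge c\rho^k$.*

*Proof.* (a) We have $\Delta_k=(1-b)\sum_i\theta_{k,i}\Delta_{k-i}-bp_k$. Choose $z$ with $\ell\sum_iz^{-i}+b_0/(z-1)\le1$. Bounds $|\Delta_k|\le Az^k$ and $|p_k|\le Az^k/(z-1)$ then propagate by induction.

(b) The transition matrix $M_b$ of the state is affine in $b$. At $b=0$ its characteristic polynomial is $\chi(t)=t^{m+1}-(1+\ell)t^m+\ell$, which is negative on $(1,\rho)$. By Rouché's theorem it has $m$ roots in the closed unit disk. The remaining root is $\rho$. A root of modulus one satisfies $t^{m+1}=t^m=1$, and $\chi'(1)=1-m\ell\ne0$.

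So $1$ and $\rho$ are simple roots, and the others have modulus below one. Perturbation of the spectral projections gives $M_b^k=\rho_b^k\Pi_b+O(1)$ for $k|b|\le1$. This proves the formula for $v_k$, and summation proves the one for $p_k$. At $b=0$, the generating function of $v_k=P+\ell\sum_iv_{k-i}$ gives
$$Y_0\cdot\ell\sum_ii\rho^{-i}=\sum_{k\ge0}\rho^{-k}\Big(P+\ell\sum_{k<i\le m}v_{k-i}\Big),$$
so the coefficients of $Y_0$ are positive.

(c) The claim holds for $b=0$ and $y\ge0$, since then $v_k\ge1$ and (b) applies. Now use $M_b^k-M_0^k=O(|b|k\rho^k)=o(\rho^k)$. ∎

### A.4 Forcing the mixing coefficients

A *driver* consists of nodes $b_1,\dots,b_{N+1}\in[\epsilon,b_0)$ and weights
$$\omega_j=\Omega^{3^{N+1-j}},\qquad\Omega>1.$$
For a coefficient sequence in $[-\ell,\ell]$, set
$$h_{k,i}=\sum_{j=1}^{N+1}\omega_j\,\bar p_k(b_j)\,v_{k-i}(b_j).$$
This is the negative derivative of $\sum_j\omega_j\bar p_k(b_j)^2/(2b_j)$ with respect to $\theta_{k,i}$.

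Call the sequence *compatible* if $\theta_{k,i}=\ell\operatorname{sign}h_{k,i}$ whenever $|h_{k,i}|>1$. The tolerance will absorb the nonlinear terms. Every finite compatible sequence extends to an infinite one, by exact minimization.

We say that the driver has *gain $g$ at time $T$* if there is $y\in[0,C_0]^m$, with $C_0=C_0(m,\ell)$, such that uniformly over compatible sequences:

1. the state at $b_0$ at time $T$ is $g\,((1;y)+o(1))$;
2. $|p_k(b_0)|\le\epsilon^{-1/8}|g|\rho^{-3(T-k)/4}$ for $0\le k\le T$;
3. the steps $T\le k\le T+3n/4$ are saturated.

Let $B\ge1$ be the supremum of $|p_k(b_j)|$ over compatible sequences, $j\ge1$ and $k\le T+3n/4$.

**Proposition A.1.** *Fix $N$. For large $n$ there is a driver with $\Omega=e^{\sqrt n}$ and $B\le n^{O(1)}$ that has gain $|g|\ge\epsilon^{-N}n^{-O(1)}$ at a time $T\le Nn$. Constants may depend on $N$.*

*Proof.* **The limiting cycle.** Let $x=2(\rho-1)/(\rho+1)$, so that $x/(\rho-1)+x/2=1$. Define
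$$x_k=x\rho^k\quad(-m\le k<0),\qquad x_0=x/2,\qquad x_k=0\quad(1\le k\le m).$$
Then
$$0\le x_k<\ell\sum_ix_{k-i}\qquad(0\le k\le m).\tag{4}$$
Put $y_k=\alpha kx_k$ for $k<0$. For $0\le k\le m$, put
$$y_k=1+\max\Big\{\sum_i\theta_iy_{k-i}:\ |\theta_i|\le\ell,\ \sum_i\theta_ix_{k-i}=x_k\Big\}.\tag{5}$$
These programs are feasible by (4). For $k\ge1$ the point $\theta=0$ is feasible, so $y_k\ge1$.

Let $y^{(1)}=0$, and $y^{(j)}=y:=(y_m,\dots,y_1)$ for $j\ge2$. Choose
$$n_j=n-j\lceil\log_\rho n\rceil,\qquad b_j=\frac{x\rho^{-n_j}}{Y_0(1;y^{(j)})}\asymp n^j\epsilon.$$
Cycle $j$ consists of $n_j+m+1$ steps. At its start, call $b_1,\dots,b_{j-1}$ *dead*, and call $b_j,\dots,b_{N+1}$ and $b_0$ *live*. Let $P_b$ and $S_b$ be the first component and the norm of the state at $b$. We prove by induction on $j$ that:

- a live node has state $P_b((1;y^{(j)})+o(1))$, with $P_b\sim\prod_{i<j}(-b/b_i)$;
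- a dead node satisfies $\omega_bS_b^2\le n^{O(1)}/\Omega$.

Both statements hold for $j=1$. We argue along an arbitrary choice of one compatible sequence for each $n$, which gives uniformity. Write $a=b_j$, and shift time so that the cycle consists of the steps $-n_j,\dots,m$. Sums over $b$ range over the driver nodes.

**Step 1: the steps $k<0$ are saturated.** Suppose this holds before step $k$. By Lemma 2(c) and $y_1,\dots,y_m\ge1$, the history entries satisfy $v_{k-i}(a)/P_a\ge c\rho^{k+n_j}$. The only exceptions are the zero entries preceding the first cycle. Hence $\bar p_k(a)/P_a$ is smallest for the saturated choice. By Lemma 2(b), that value is at least $1-x/(\rho-1)-o(1)=x/2-o(1)$.

The node $a$ therefore contributes at least $c\,\omega_a\rho^{k+n_j}$ to $h_{k,i}$. The other nodes contribute at most $n^{O(1)}\omega_a^{1/3}\rho^{k+n_j}$ in absolute value. Compatibility forces saturation. This also holds in cycle $N+1$. In the remaining steps, $j\le N$ and $a'=b_{j+1}$.

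**Step 2: removing the dominant node.** For $-m\le k<0$, Lemma 2(b) gives $v_k(b)=Z_b\rho_b^k+O(S_b)$. Here $Z_b=O(S_b/a)$, and $Z_b\sim xP_b/a$ at live nodes. Put
$$R_b=Z_b/Z_a,\qquad e_k(b)=v_k(b)-R_bv_k(a),\qquad X_k=av_k(a)/P_a,\qquad Q_b=-P_b\,b/a.$$
For $-m\le k<0$ we have $X_k\to x_k$ and $e_k(b)=Z_b(\rho_b^k-\rho_a^k)+O(S_b)$. Also $p_0(a)/P_a\to x_0$. At live nodes $b>a$, the ratio $b/a$ tends to infinity, so
$$e_k(b)/Q_b\to y_k\quad(k<0),\qquad p_0(b)/Q_b\to x/(\rho-1).\tag{6}$$
For $k\ge0$, (3) gives
$$e_k(b)=\sum_i\theta_{k,i}e_{k-i}(b)+\bar p_k(b)-R_b\bar p_k(a).\tag{7}$$
Whatever the coefficients, for $0\le k\le m$ we have $v_k(b)=O(S_b/a)$, and both $\bar p_k(b)$ and $e_k(b)$ are $O(S_b(1+b/a))$.

Define
$$H=\omega_{a'}Q_{a'}^2,\qquad A_k=\sum_b\omega_bR_b\bar p_k(b),\qquad \sigma_k=\frac{A_kP_a}{aH}.$$
The preceding bounds and the separation of the weights give
$$\frac{h_{k,i}}H=\sigma_kX_{k-i}+\frac{\bar p_k(a')\,e_{k-i}(a')}{Q_{a'}^2}+o(1),\tag{8}$$
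with a bounded middle term, and
$$|A_kP_a-\omega_aP_a\bar p_k(a)|\le n^{O(1)}\omega_{a'}.\tag{9}$$

**Step 3: the last $m+1$ steps.** We show by induction on $0\le k\le m$ that
$$\sigma_k=O(1),\qquad |\bar p_k(a)|\le n^{O(1)}\omega_{a'}/\omega_a,\qquad X_k\to x_k,$$
and that $\bar p_k(b)/Q_b\to1$ and $e_k(b)/Q_b\to y_k$ at live nodes $b>a$.

The earlier steps give
$$\bar p_k(a)/P_a=x_k-\sum_i\theta_{k,i}x_{k-i}+o(1).\tag{10}$$
Suppose $\sigma_k\to\pm\infty$ along a subsequence. By (8), $\theta_{k,i}=\pm\ell$ whenever $x_{k-i}>0$. By (4), the expression (10) then has a nonzero limit of the opposite sign. By (9), $\sigma_k$ has that opposite sign too, a contradiction.

Thus $\sigma_k$ is bounded, and (9) gives the bound on $\bar p_k(a)$. It follows that $X_k\to x_k$ and $\sum_i\theta_{k,i}x_{k-i}\to x_k$. At a live node $b>a$ we obtain $bv_k(b)=-Q_b(x_k+o(1))$. Together with (6), this gives
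$$p_{k+1}(b)/Q_b\to x/(\rho-1)+x_0+\dots+x_k=1.$$

Now (8) reads $h_{k,i}/H=\sigma_kx_{k-i}+y_{k-i}+o(1)$. Let $(\theta,\sigma)$ be a limit point of $(\theta_k,\sigma_k)$. Then $\theta$ maximizes $\sum_i\theta_i(\sigma x_{k-i}+y_{k-i})$ over the box and satisfies the constraint in (5). It is therefore optimal for (5). Equation (7) gives $e_k(b)/Q_b\to y_k$, whichever optimizer occurs.

**Step 4: the node $a$ becomes dead.** For $1\le k\le m$ we have $\bar p_{k-1}-\bar p_k=bv_k/(1-b)$, and hence
$$A_{k-1}-A_k=v_k(a)\sum_b\frac{\omega_b\,bR_b^2}{1-b}+\sum_{b\ne a}\frac{\omega_b\,bR_be_k(b)}{1-b}.$$
The first sum is at least $a\omega_a$. The last sum and the left side are at most $a\,n^{O(1)}\omega_{a'}$ in absolute value. Thus $|v_k(a)|\le n^{O(1)}\omega_{a'}/\omega_a$. Since $\omega_a=\omega_{a'}^3$, the new state at $a$ satisfies the bound for dead nodes.

At every other node, $v_k(b)=e_k(b)+o(S_b)$ for $1\le k\le m$. Dead states therefore grow by a bounded factor, and live states become $Q_b((1;y)+o(1))$. This completes the induction on $j$.

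Let $T\le Nn$ be the start of cycle $N+1$, and let $g=\prod_{j\le N}(-b_0/b_j)$. We have proved properties 1 and 3 and the bound on $B$. Lemma 2(a) gives $|p_k(b_0)|\le C\rho^k\le n^{O(1)}|g|\rho^{k-T}$, which implies property 2. ∎

The next construction keeps $n$ fixed and places arbitrarily many nodes in $[\epsilon,2\epsilon]$.

**Proposition A.2.** *For all sufficiently large $n$ and every $N$, there is a driver with gain $|g|\ge2^N$. The threshold for $n$ and the error in property 1 do not depend on $N$.*

*Proof.* We first construct reference polynomials, and then force them by letting $\Omega\to\infty$. Call a polynomial state *regular* if it equals $p(b)(1;y(b))$, where $y$ is holomorphic on $D$ and within $1/n$ of a constant vector in $[0,C_0]^m$. The initial state is regular.

**Step 1: one reference cycle.** Take a regular state and $a\in[\epsilon,2\epsilon]$ with $p(a)\ne0$. Divide the solution by $p(b)$. Take saturated steps as long as they keep its value at $a$ positive. By Lemma 2 there are $n+O(1)$ of them.

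Call the next step $0$. In steps $0,\dots,m$, choose any coefficients with $\bar p_k(a)=0$. This is possible by the intermediate value theorem for $k=0$, and with $\theta_k=0$ afterwards.

For $-m\le k<0$, Lemma 2(b) gives $v_k(b)=Z(b)\rho_b^k+O(1)$. The function $Z$ is holomorphic, $0<aZ(a)\le\rho$, and $R:=Z/Z(a)=1+O(1/n)$ on $D$. Define
$$Q=R\,(1-b/a),\qquad e_k=v_k-Rv_k(a),\qquad f_k=p_k-\tfrac baR\,p_k(a).$$
By the maximum principle, a holomorphic function that is $O(1)$ on $D$ and vanishes at $a$ is $O(n^2\epsilon|Q|)$. Up to functions of this kind, Lemma 2(b) gives
$$e_k=Z(b)(\rho_b^k-\rho_a^k)\quad(k<0),\qquad f_0=Q-bZ(b)\Big(\frac1{\rho_b-1}-\frac1{\rho_a-1}\Big).$$
Consequently, uniformly on $D$,
$$e_k/Q=aZ(a)\,\alpha k\rho^k+O(n^{-2})\quad(k<0),\qquad f_0/Q=1+O(n^{-2}).$$

Since $\bar p_k(a)=0$, the pair $(f,e)$ satisfies (3) in steps $0,\dots,m$. It agrees with $(p,v)$ at positive indices. Hence
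$$p_k=Q\,(1+O(n^{-2}))\quad(1\le k\le m+1),\qquad v_k=Q\,(y'_k+O(n^{-2}))\quad(1\le k\le m).\tag{11}$$
The real constants $y'_k$ are bounded in terms of $m$ and $\ell$ alone, because $aZ(a)\le\rho$. Take $C_0$ at least this large.

**Step 2: choosing the coefficients and nodes.** Let $a'\in[\epsilon,2\epsilon]$ be the next node, with $a'\ne a$ and $p(a')\ne0$. In steps $0,\dots,m$, minimize $|\bar p_k(a')|$ subject to $\bar p_k(a)=0$. By (11), $\bar p_k(a')$ has constant sign on the feasible set. This is therefore a linear program over a polytope of polynomials.

For $k\ge1$, comparison with $\theta_k=0$ gives $v_k(a')/p_k(a')\ge1$. Thus $y'_k\ge1/2$, and the new state is regular, with positive history ratios.

Follow all possible vertex choices through these $m+1$ steps, and then through up to $2n$ saturated steps. Before normalization, this gives a finite set of polynomials, independent of $a'$, each equal to $1$ at $0$. Choose $a'$ so that their values are nonzero and pairwise distinct. Choose $b_1$ likewise for the initial saturated steps. Then each program has a unique optimal polynomial. In every cycle we also have
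$$|p_k(a)|<a\ell\sum_i|v_{k-i}(a)|\qquad(0\le k\le m).\tag{12}$$
For $k=0$, this holds because one more saturated step would change the sign strictly. For $k\ge1$, it holds because $p_k(a)=0$ and $v_0(a)\ne0$.

Perform $N$ cycles, ending at time $T$, and then the saturated part of cycle $N+1$. Put $g=p_T(b_0)$. Properties 1 and 3 hold for this reference sequence.

By (11), a cycle from time $t$ to $t'$ multiplies $|p(b_0)|$ by at least $\rho^n/(4n^2)$. For large $n$, this exceeds both $2$ and $\rho^{3(t'-t)/4}$. Within the cycle, Lemma 2(a) gives $|p_k(b_0)|\le Cn^2|p_{t'}(b_0)|\rho^{k-t'}$. Thus $|g|\ge2^N$, and property 2 holds with $Cn^2$ in place of $\epsilon^{-1/8}$.

**Step 3: forcing the reference polynomials.** Fix $n$ and $N$, and let $\Omega\to\infty$. We show by induction on time that, for compatible sequences:

- the polynomials converge to the reference polynomials;
- the reference saturated steps are exactly saturated;
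- the state at $b_i$ is $O(\omega_{i+1}/\omega_i)$ after cycle $i$.

The last bound persists over the fixed time horizon. A dead node therefore contributes $O(\omega_{i+1}^2/\omega_i)=o(1)$ to $h$.

In a reference saturated step with current node $a$, the product $\bar p_k(a)v_{k-i}(a)$ is bounded below by a positive constant for every $\theta_k$ and every existing history entry. Since $\omega_a$ dominates the later weights, compatibility forces saturation.

In one of the last $m+1$ steps of a cycle, put $\sigma=\omega_a\bar p_k(a)/\omega_{a'}$. Then
$$h_{k,i}/\omega_{a'}=\sigma v_{k-i}(a)+\bar p_k(a')v_{k-i}(a')+o(1).$$
If $|\sigma|\to\infty$ along a subsequence, compatibility and (12) make $\bar p_k(a)$ and $\sigma$ have opposite signs, which is impossible. Hence $\bar p_k(a)=O(\omega_{a'}/\omega_a)$.

For every limit point $(\theta,\sigma)$, the vector $\theta$ satisfies $\bar p_k(a)=0$ and minimizes the convex function
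$$\frac{\bar p_k(a')^2}{2a'}+\frac{\sigma\,\bar p_k(a)}a$$
over the box. It therefore gives the unique reference polynomial. After $m+1$ such steps, the whole state at $a$ is $O(\omega_{a'}/\omega_a)$. This completes the induction, and a sufficiently large $\Omega$ proves the proposition. ∎

### A.5 Return to the nonlinear iteration

If $\Sigma_*$ and $\Sigma_0$ are diagonal, so is every iterate. Consider an eigenvalue $\lambda$ of $\Sigma_*$. Its *rate* $b=\psi(2/\lambda)$ satisfies $1/2\le\lambda b\le2$. Write the corresponding entry of $\Sigma_k$ as $\lambda s_k^2$, where
$$s_k=1+\xi_k,\qquad s_{k+1}=(1+V_k)s_k.$$
A step is admissible in this coordinate exactly when $s_{k+1}>0$. The two residuals are
$$r(s)=\sqrt{1+b(s^{-2}-1)}-1\qquad\text{and}\qquad r(s)=\tfrac b2(s^{-2}-1).$$
The transport $\mathcal T_j^k$ multiplies by $1$ or by $s_j/s_k$.

Suppose $s_{k-m},\dots,s_k\in[s_-,2]$ for a fixed $s_->0$, and let $w_k=\max_{0\le i\le m}|\xi_{k-i}|$. Taylor expansion in (1) gives, uniformly in $b\le b_0$,
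$$\begin{aligned}
\bar r_k&=-b\bar\xi_k+O(bw_k^2),\\
\Delta r_{k-i}^{(k)}&=-b(\xi_{k-i+1}-\xi_{k-i})+O(bw_k^2),\\
\xi_{k+1}&=(1-b)\bar\xi_k+O(w_k^2).
\end{aligned}\tag{13}$$

**Lemma 3.** *Let $n$ be large, and let a driver have gain $g$ at time $T$. There is $\xi_0$ with $|\xi_0|\le Cn^2\sqrt\epsilon/|g|$ such that a coordinate of rate $b_0$, updated with any compatible coefficients, takes an inadmissible step by time $T+n/2+O(1)$. Until then it stays in $[s_-,2]$, where $s_-=s_-(m,\ell)>0$.*

*Proof.* Fix $c_*>0$ such that neither $c_*$ nor $c_*(\rho-1)$ is an integer power of $\rho$. For $j\in\mathbb Z$, define
$$\hat s_j=\prod_{i<j}\big(1-c_*(\rho-1)\rho^i\big)$$
for the identity transport, and $\hat s_j=1-c_*\rho^j$ for the other two. Each sequence is positive up to some index and strictly negative at the next. Let $s_-$ be half of the smaller of the two values just before this sign change.

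Put $n'=\lfloor n/2\rfloor$ and $\xi_0=\zeta/g$, where
$$b_0\zeta\,Y_0(1;y)=c_*(\rho-1)\rho^{-n'}.$$
Thus $\zeta\asymp n^2\sqrt\epsilon$. Let $M=\epsilon^{-1/8}\zeta$. Property 2, (13) and Lemma 2(a) give, by induction on $k\le T$,
$$|\xi_k-\xi_0p_k(b_0)|\le C\sum_{j<k}z^{k-j}M^2\rho^{-3(T-j)/2}\le C'M^2\rho^{-3(T-k)/2}.$$
The constant $C'$ is independent of $T$, because $z\rho^{-3/2}$ is bounded away from one. Since $M^2=o(b_0\zeta)$, property 1 gives
$$\xi_T\sim\zeta,\qquad \big(\xi_{T-i}-\xi_{T-i+1}\big)_{i=1}^m=b_0\zeta\,(y+o(1)).$$

Shift $T$ to time $0$. Put $U_k=-V_k$ for the identity transport, and $U_k=-s_kV_k$ otherwise. Let $u_k=U_k/(b_0\zeta)$. For $k\le3n/4$, and as long as $s$ remains in $[s_-,2]$, property 3 and (13) give
$$u_k=\ell\sum_iu_{k-i}+\frac{\bar\xi_k+O(w_k^2)}\zeta.$$
Assume inductively that $|u_j|\le C_1\rho^j$ for $j<k$. Since $|\xi_{j+1}-\xi_j|\le2|U_j|$ and $w_k\le1$, the last term equals $1+o(1)+O(b_0\rho^k)$. Compare with (3) at $b=0$, whose impulse response is $O(\rho^k)$. As $b_0k\to0$, we obtain
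$$u_k=(Y_0(1;y)+o(1))\rho^k+O(1).$$
The $O(1)$ term does not depend on $C_1$, so this closes the induction for large $C_1$.

Hence $|U_{n'+j}|\le C\rho^j$, and $U_{n'+j}\to c_*(\rho-1)\rho^j$ for fixed $j$. The geometric bound keeps $s$ in $[1/2,2]$ until time $n'-O(1)$. Over the remaining bounded number of steps, $s_{n'+j}\to\hat s_j$, up to and including the first negative value. ∎

**Lemma 4.** *Let $n$ be large, and let a driver have gain $g$ at time $T$. Put $\nu=\lfloor(d-1)/(N+1)\rfloor$ and $\Lambda=z^{T+n}$. If*
$$\sqrt\nu\ge C(N+1)\,\omega_1^{3/2}\epsilon^{-2}B^3\Lambda,\tag{14}$$
*then there are diagonal matrices $I\preceq\Sigma_*\preceq(2/\epsilon)I$ and $\Sigma_0\in\mathcal U_\delta(\Sigma_*)$ from which every run breaks down, where*
$$\delta=C\max\Big\{\epsilon^{-1}\sqrt{\omega_1/\nu},\ n^2\sqrt\epsilon/|g|\Big\}.$$

*Proof.* For each $1\le j\le N+1$, take $\nu$ coordinates with rate $b_j$, eigenvalue $\lambda_j$, and initial error
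$$\xi_{0,j}=\Big(\frac{\omega_j}{\nu\lambda_jb_j^3}\Big)^{1/2}\le\epsilon^{-1}\sqrt{2\omega_1/\nu}.$$
Add the passive coordinate of Lemma 3. Any remaining coordinates start at their fixed point $\lambda=1$ and stay there.

Consider a run whose steps before $k\le T+3n/4$ are admissible and compatible. We show that step $k$ is compatible. The bound $B$ and Lemma 3 apply up to time $k$, since the earlier coefficients extend to a compatible sequence. By (13), (14) and Lemma 2(a), induction gives
$$|\xi_{t,j}-\xi_{0,j}p_t(b_j)|\le C\Lambda B^2\xi_{0,j}^2\le B\xi_{0,j}\qquad(t\le k).$$

The negative derivative of $\frac12\|\bar r_k\|_{\Sigma_k}^2$ with respect to $\theta_{k,i}$ is the sum of $-\lambda s_k^2\,\bar r_k\,\Delta r_{k-i}^{(k)}$ over all coordinates. By (13), block $j$ contributes
$$\omega_j\bar p_k(b_j)v_{k-i}(b_j)+O\big(\omega_jb_j^{-1}\Lambda B^3\xi_{0,j}\big).$$
The passive coordinate lies in $[s_-,2]$ and contributes $O(b_0)$. By (14), the negative derivative differs from $h_{k,i}$ by at most one, uniformly on the box.

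At any minimizer, a nonzero derivative forces the coefficient to the corresponding endpoint. Step $k$ is therefore compatible. Lemma 3 now shows that the run breaks down. ∎

### A.6 Proof of Theorem 3

(a) Fix $N$ with $4/(2N+8)<\eta$. Given $d$, take the largest $n$ with $\epsilon^{-(2N+8)}\le d$, and use Proposition A.1. Then $\Lambda=O(\epsilon^{-N-1})$, while $\omega_1$ and $B$ are $\epsilon^{-o(1)}$. The right side of (14) is at most $\epsilon^{-N-3-o(1)}$, so (14) holds for large $d$. Lemma 4 gives breakdown with
$$K=2/\epsilon\le2d^{1/(2N+8)}\le d^\eta,\qquad \delta\le\epsilon^N\le\rho^Nd^{-N/(2N+8)}\le d^{-1/2+\eta}.$$

(b) Fix $n$ large enough for Proposition A.2 and Lemmas 3 and 4, and put $K_0=2\rho^n$. Given $\delta>0$, choose $N$ with $Cn^2\sqrt\epsilon\,2^{-N}\le\delta$, and fix the driver of Proposition A.2. For all large $d$, condition (14) holds and $C\epsilon^{-1}\sqrt{\omega_1/\nu}\le\delta$. Lemma 4 completes the proof. ∎
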